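\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\a}{\mathbf{a}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PM}{\Phi^{\mathrm{M}}}
\newcommand{\up}[1]{\overline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Minimax Regret in Markov Games with Revealed Policies:\\ Oblivious and Adaptive Opponents}
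\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner plays $K$ episodes of an unknown Markov game with $S$ states, $A$ joint actions and horizon $H$. The opponent uses arbitrary history-dependent policies, each revealed after the episode in which it is played. Liu, Wang and Jin (2022) obtained regret $\tilde\cO(\sqrt{H^4S^2AK})$ against the best Markov policy in hindsight. We improve this bound and determine the optimal rate up to logarithmic factors, for every $K$, provided that $S$ and $H$ exceed a constant multiple of $\log(SAH)$.

If the opponent fixes its sequence of policies in advance, the minimax regret is $\tilde\Theta(\sqrt{H^3SA\min\{S,H\}K})$, capped at $HK$. In particular, a factor $\sqrt S$ can be removed at no cost in the horizon and with no lower-order term. If the opponent can react to earlier episodes, the minimax regret is $\tilde\Theta(\sqrt{H^3S^2AK})$, with the same cap. Adaptivity therefore has a price that is polynomial in the number of states.
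\end{abstract}

\section{Introduction}

A player who faces a weak opponent should earn more than the value of the game. Regret against the best fixed policy in hindsight is the usual way to express this requirement. For Markov games, Liu, Wang and Jin \cite{LWJ} showed that observing the opponent's actions is not enough to make this regret small, but observing its policy after each episode is. In this \emph{revealed-policy setting}, their algorithm \textsf{OP-EXP3} competes with any finite baseline class $\Phi^\star$ with regret
\begin{equation}\label{eq:old}
\cO\Big(\sqrt{H^2K\log|\Phi^\star|}+\sqrt{H^4S^2AK\iota^2}\Big),
\end{equation}
where $\iota$ is a logarithmic factor \cite[Theorem 6]{LWJ}. For Markov baselines the second term, which pays for learning the transitions, dominates. To our knowledge, \eqref{eq:old} is still the best available bound.

That term exceeds the minimax regret of an ordinary Markov decision process (MDP) by a factor $\sqrt{SH}$. The analogous gap for MDPs with adversarial rewards has recently been closed \cite{TCS,LT,Zhang}. Those methods rely on the baseline policy having the same state distribution in every episode. In a game, the opponent changes this distribution, and values depend on the whole history. This leads to the question we study.
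\begin{center}
\textbf{What is the optimal regret against an opponent whose policies are revealed?}
\end{center}
The answer depends on whether the opponent reacts to earlier episodes. Table~\ref{tab} summarizes it.

\paragraph{Oblivious opponents.} Suppose that the opponent's policies are arbitrary but chosen before play starts. Each policy may still react to everything that happens within its own episode.
\begin{itemize}
\item Our main algorithm, \emph{Layered Optimistic Specialists}, has regret $\tilde\cO(\sqrt{H^3K\log|\Phi^\star|}+\sqrt{H^4SAK})$ (Theorem~\ref{thm:obl-up}). For Markov baselines this is $\tilde\cO(\sqrt{H^4SAK})$.
\item Every algorithm can be forced to suffer $\Omega(\sqrt{H^3SA\min\{S,H\}K})$ regret against Markov baselines, even by a single opponent policy that is known in advance (Theorem~\ref{thm:obl-low}).
\end{itemize}

\paragraph{Adaptive opponents.} Suppose that the opponent may choose each policy after seeing the earlier episodes.
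\begin{itemize}
\item A simpler variant of our algorithm improves the second term of \eqref{eq:old} by a factor $\sqrt H$ and leaves the first unchanged, with no additional assumption (Theorem~\ref{thm:ad-up}).
\item Every algorithm can be forced to suffer $\Omega(\sqrt{H^3S^2AK})$ regret against Markov baselines (Theorem~\ref{thm:ad-low}). When the opponent has two actions, deterministic Markov opponent policies suffice. Thus the factor $\sqrt S$ cannot be removed without a restriction such as obliviousness.
\end{itemize}

These results concern statistical efficiency. Like \textsf{OP-EXP3}, our algorithms take exponential time. They play history-dependent policies, and the lower bounds cover such learners.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Opponent} & \textbf{Previous bound \cite{LWJ}} & \textbf{Minimax regret (this paper)} & \textbf{Theorems}\\
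\hline\hline
Oblivious & $\tilde\cO(\sqrt{H^4S^2AK})$ & $\tilde\Theta(\sqrt{H^3SA\min\{S,H\}K})$ & \ref{thm:obl-up}, \ref{thm:obl-low}, \ref{thm:ad-up}\\
\hline
Adaptive & $\tilde\cO(\sqrt{H^4S^2AK})$ & $\tilde\Theta(\sqrt{H^3S^2AK})$ & \ref{thm:ad-up}, \ref{thm:ad-low}\\
\hline
\end{tabular}
\caption{Regret against the best Markov policy in hindsight. All rates here and in the introduction are capped at $HK$. The lower bounds assume \eqref{eq:size}.}\label{tab}
\end{table}

\section{Related Work}

\paragraph{Markov games with adversarial opponents.} The setting and the benchmark are those of \cite{LWJ}. Zhan, Lee and Yang \cite{ZLY} extend optimistic exponential weights over policies to function approximation. Other work compares the learner with the Nash value, which needs less feedback but does not require exploiting the opponent \cite{BT,TWYS,LLRZ}. Policy regret, a counterfactual benchmark, is studied in \cite{NA} under restrictions on the opponent.

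\paragraph{Adversarial MDPs.} For fixed unknown transitions and adversarial rewards, Rosenberg and Mansour \cite{RM} proved a bound of $\tilde\cO(\sqrt{H^4S^2AK})$ in our notation. Tiapkin, Chzhen and Stoltz \cite{TCS} obtained $\tilde\cO(\sqrt{H^7SAK})$ for an oblivious adversary with full information. Later papers improved the horizon dependence and allowed bandit feedback \cite{SCM,KNCD,LRCM}. Li and Tsuchiya \cite{LT} and Zhang \cite{Zhang} reach the optimal leading term $\tilde\cO(\sqrt{H^3SAK})$. Our lower bounds show that this rate does not extend to games.

\paragraph{Techniques for the upper bounds.} The closest argument to ours is that of \cite{TCS}. It uses the fact that a policy computed backward does not depend on transition estimates at earlier steps, together with the union bound over update schedules introduced by Zhang, Chen, Lee and Du \cite{ZCLD}. We use both ideas. Our contribution is a no-regret method for games that has this backward structure. Its update is a form of the specialist, or sleeping expert, update \cite{FSSW}, analyzed through a logarithmic version of the performance difference lemma \cite{KL}. Optimism through a fictitious rewarding state goes back to \cite{BT}, and pseudo-counts on such a state are used in \cite{Dir}. Our use of squared values is a form of the total-variance argument \cite{AOM}.

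\paragraph{Techniques for the lower bounds.} The oblivious construction uses a second-moment version of soft covering \cite{Wyner}. The adaptive construction repeats the bandit argument of \cite{ACFS} over many stages, choosing each stage so that old data are of no use in it. This is similar in spirit to hardness results in adaptive data analysis \cite{Elder}.

\section{Preliminaries}

A Markov game has a set $\cS$ of $S$ states, a set $\cA=\cA_{\max}\times\cA_{\min}$ of $A$ joint actions, a horizon $H$ and an initial state $s_1$. At step $h$ the learner and the opponent simultaneously choose $a_h$ and $b_h$, and both then see $\a_h=(a_h,b_h)$. The learner earns $r_h(s_h,\a_h)\in[0,1]$, and the next state is drawn from $\P_h(\cdot\mid s_h,\a_h)$. As in \cite{LWJ}, the learner knows $r$ but not $\P$.

We call $x=(h,s,\a)$ a \emph{row} and write $\P_x=\P_h(\cdot\mid s,\a)$. The mean and variance of a function $g$ under $\P_x$ are $\P_xg$ and $\Var_x(g)$. A history is $\tau_h=(s_1,\a_1,\dots,s_h)$. Its prefixes are $\tau_i$, its rows are $x_i=(i,s_i,\a_i)$, and $[\tau_h,\a,s']$ is its extension by one step. For a confidence level $\delta\in(0,1]$ we put
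\[
\iota=\log(2SAHK/\delta),\qquad L=1+\lfloor\log_2K\rfloor .
\]

\paragraph{Policy and value function.} A \emph{general policy} $\mu$ specifies an action distribution $\mu_h(\cdot\mid\tau_h)$ for every history. It is \emph{Markov} if this distribution depends only on $(h,s_h)$. Let $R=\sum_{h=1}^Hr_h(s_h,\a_h)$ be the return, and let $V^{\mu\times\nu}$ be its expectation when the learner follows $\mu$ and the opponent follows $\nu$.

\paragraph{Opponents.} In episode $k$ the players choose general policies $\mu^k$ and $\nu^k$ simultaneously. The learner observes the resulting trajectory and then $\nu^k$. The opponent may know the game and the learner's algorithm. It is \emph{oblivious} if $\nu^1,\dots,\nu^K$ are chosen before the first episode, and \emph{adaptive} if $\nu^k$ may depend on episodes $1,\dots,k-1$.

\paragraph{Learning objective.}
\begin{definition}[Regret \cite{LWJ}]
For a baseline class $\Phi^\star$ and $K'\le K$,
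\[
\Reg_{\Phi^\star}(K')=\max_{\mu\in\Phi^\star}\sum_{k=1}^{K'}\big(V^{\mu\times\nu^k}-V^{\mu^k\times\nu^k}\big).
\]
\end{definition}
Let $\PM$ be the class of deterministic Markov policies, so that $\log|\PM|\le SH\log A$. A randomized Markov policy is a mixture of these, with weights that do not depend on the opponent. Hence $\Reg_{\PM}$ is also the regret against all Markov policies.

The upper bounds hold for all sizes. The lower bounds assume, for a large absolute constant $c_0$, that
\begin{equation}\label{eq:size}
|\cA_{\max}|\ge2,\qquad|\cA_{\min}|\ge2,\qquad\min\{S,H\}\ge c_0\log(SAH).
\end{equation}

\section{Results for Oblivious Opponents}\label{sec:obl}

\subsection{Removing the factor $\sqrt S$}

In \textsf{OP-EXP3}, the weight of a policy depends on all transition estimates. The learner's play after step $h$ is therefore correlated with the estimation error at step $h$. The analysis in \cite{LWJ} controls this error in every direction at once, which costs $\sqrt S$.

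We avoid the correlation by running a separate learner at each step, using no estimates from earlier steps. The difficulty is that the learner at step $h$ must do well on the histories that the baseline policy would reach, and their distribution depends on the earlier transitions. We let it compete under \emph{every} possible transition kernel. This is affordable because a kernel is a mixture of deterministic kernels, and the logarithm of the number of deterministic kernels is only $SAH\log S$.

\paragraph{Algorithm.} Algorithm~\ref{alg} has parameters $\beta\ge1$ and $\eta\in(0,1/H]$ and three components.

\begin{itemize}
\item \textbf{Optimistic model.} The visits to each row are split into consecutive batches, where batch $\ell\ge1$ has size $n_\ell=2^{\ell-1}$. Put $n_0=0$. Let $\widehat\P_{x,\ell}$ be the empirical next-state distribution in batch $\ell$ of row $x$ (arbitrary for $\ell=0$). We add a fictitious terminal state $\top$ with $\beta$ pseudo-counts:
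\[
\up\P_{x,\ell}=\frac{n_\ell\widehat\P_{x,\ell}+\beta\mathbf 1_\top}{n_\ell+\beta}.
\]
The \emph{level} $\ell^k(x)\in\{0,\dots,L-1\}$ is the number of batches of $x$ completed before episode $k$. The model for episode $k$ is $\up\P^k_x=\up\P_{x,\ell^k(x)}$.

\item \textbf{Evaluation.} A trajectory of the model has utility $u=8$ if it ends at $\top$, and $u=1+\eta R$ otherwise. Write $\up\E^k_\mu$ for expectation under $\mu\times\nu^k$ and $\up\P^k$. Once $\nu^k$ is revealed, set $U^k=u$ on finished trajectories. For $h=H,\dots,1$ and every history $\tau_h$ that avoids $\top$, compute
\begin{equation}\label{eq:eval}
\begin{aligned}
Q^k(\tau_h,\a)&=\textstyle\sum_{s'\in\cS\cup\{\top\}}\up\P^k_{(h,s_h,\a)}(s')\,U^k([\tau_h,\a,s']),\\
W^k(\tau_h,a)&=\textstyle\sum_b\nu^k_h(b\mid\tau_h)\,Q^k(\tau_h,(a,b)),\\
U^k(\tau_h)&=\textstyle\sum_a\mu^k_h(a\mid\tau_h)\,W^k(\tau_h,a).
\end{aligned}
\end{equation}
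All these numbers lie in $[1,8]$. From now on, sums and maxima over $\tau_h$ range over histories that avoid $\top$.

\item \textbf{Specialists.} A specialist is a pair $\alpha=(\mu,f)$, where $\mu\in\Phi^\star$ and $f$ assigns a successor $f(x,\ell)\in\cS\cup\{\top\}$ to every row and level. The set $\cE$ of specialists has size $|\Phi^\star|(S+1)^{SAHL}$. Define
\begin{align*}
\rho^k_\alpha(\tau_h)&=\prod_{i<h}\mu_i(a_i\mid\tau_i)\,\mathbf 1\{f(x_i,\ell^k(x_i))=s_{i+1}\},\\
p^k_\alpha(\tau_h,a)&=\rho^k_\alpha(\tau_h)\,\mu_h(a\mid\tau_h)\prod_{i<h}\nu^k_i(b_i\mid\tau_i).
\end{align*}
Thus $p^k_\alpha(\tau_h,a)$ is the probability of $(\tau_h,a)$ under $\mu\times\nu^k$ when transitions follow $f$ at the current levels. Each step $h$ keeps its own weights $w^k_h$ on $\cE$ and plays
\begin{equation}\label{eq:play}
\mu^k_h(a\mid\tau_h)=\frac{\sum_{\alpha=(\mu,f)}w^k_h(\alpha)\,\rho^k_\alpha(\tau_h)\,\mu_h(a\mid\tau_h)}{\sum_\alpha w^k_h(\alpha)\,\rho^k_\alpha(\tau_h)},
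\end{equation}
or uniformly if the denominator is zero. This does not require $\nu^k$. After the episode it updates
\begin{equation}\label{eq:update}
w^{k+1}_h(\alpha)=w^k_h(\alpha)\bigg[1+\sum_{\tau_h,a}p^k_\alpha(\tau_h,a)\Big(\frac{W^k(\tau_h,a)}{U^k(\tau_h)}-1\Big)\bigg].
\end{equation}
\end{itemize}
Since $f$ has a separate successor for each level, one mixture of specialists represents the model in all episodes. The weights therefore need no restart when the model changes.

\begin{algorithm}[t]
\caption{Layered Optimistic Specialists}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input}: baseline class $\Phi^\star$, pseudo-count $\beta$, learning rate $\eta$
\STATE \textbf{initialize}: $w^1_h$ uniform on $\cE$ for every $h$, and all levels equal to $0$
\FOR{$k=1,\dots,K$}
\STATE play the policy $\mu^k$ in \eqref{eq:play}, and observe the trajectory and $\nu^k$
\STATE compute \eqref{eq:eval} in the model $\up\P^k$
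\STATE update the weights of every step by \eqref{eq:update}
\STATE add the observed transitions to their batches, and form $\ell^{k+1}$ and $\up\P^{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical guarantee.} Given $\beta$ and a number $\Lambda$ specified in each theorem, we set
\begin{equation}\label{eq:eta}
\Gamma=\Lambda+\beta SAHL,\qquad\eta=H^{-1}\min\big\{1,\sqrt{\Gamma/K}\big\}.
\end{equation}

\begin{theorem}\label{thm:obl-up}
Let $\Phi^\star$ be a finite class of general policies. Run Algorithm~\ref{alg} with $\beta=200H\iota$, $\Lambda=H\log|\cE|$ and $\eta$ as in \eqref{eq:eta}. Against any oblivious opponent, with probability at least $1-\delta$,
\[
\max_{K'\le K}\Reg_{\Phi^\star}(K')\le\cO\Big(\sqrt{H^3K\log|\Phi^\star|}+\sqrt{H^4SAK\iota^2}\Big).
\]
For $\Phi^\star=\PM$ the bound is $\cO(\sqrt{H^4SAK\iota^2})$.
\end{theorem}

For Markov baselines this is \eqref{eq:old} divided by $\sqrt S$, with the same logarithmic factor. The same holds for every class with $\log|\Phi^\star|\le SAH$. Restarting on blocks of doubling length, each with confidence $\delta/K$, gives a bound that scales with $\sqrt{K'}$ for all $K'\le K$, as in \cite{LWJ}. The proof is in Appendix~\ref{app:obl-up}.

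\subsection{Statistical hardness with a single opponent policy}

Theorem~\ref{thm:obl-up} exceeds the rate for MDPs by $\sqrt H$. This factor is necessary when $S\ge H$.

\begin{theorem}\label{thm:obl-low}
Assume \eqref{eq:size}. For every $K$ and every algorithm, there are a Markov game of the given size and an opponent who plays one fixed general policy such that
\[
\E[\Reg_{\PM}(K)]\ge\Omega\Big(\min\Big\{HK,\sqrt{H^3SA\min\{S,H\}K}\Big\}\Big).
\]
This holds even if the opponent's policy is disclosed before the first episode.
\end{theorem}

In the hard game, the learner's early actions form a message that names a row and one test vector from a list. The opponent steers play to that row and pays according to whether the next state agrees with the test. Every row is perturbed in its own random direction. The list contains the direction of one row, hidden among $2^{\Theta(\min\{S,H\})}$ decoys. The decoys multiply the number of samples needed to recognize this row by $\min\{S,H\}$. Appendices~\ref{app:game} and~\ref{app:obl-low} give the details.

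\section{Results for Adaptive Opponents}\label{sec:ad}

\subsection{Improving the dependence on the horizon}

An adaptive opponent can make its own policy depend on the estimation errors, so the independence behind Theorem~\ref{thm:obl-up} is lost. We keep the model and the utility, but return to a single weight vector on $\Phi^\star$, as in \cite{LWJ}.

\paragraph{Algorithm.} The \emph{flat variant} of Algorithm~\ref{alg} starts from uniform weights $w^1$ on $\Phi^\star$. With $\rho_\mu(\tau_h)=\prod_{i<h}\mu_i(a_i\mid\tau_i)$, it replaces \eqref{eq:play} and \eqref{eq:update} by
\begin{equation}\label{eq:flat}
\mu^k_h(a\mid\tau_h)=\frac{\sum_\mu w^k(\mu)\rho_\mu(\tau_h)\mu_h(a\mid\tau_h)}{\sum_\mu w^k(\mu)\rho_\mu(\tau_h)},\qquad
w^{k+1}(\mu)=w^k(\mu)\frac{\up\E^k_\mu[u]}{U^k(s_1)}.
\end{equation}
It again plays uniformly where the denominator vanishes.

\paragraph{Theoretical guarantee.}
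\begin{theorem}\label{thm:ad-up}
Let $\Phi^\star$ be a finite class of general policies. Run the flat variant with $\beta=200S\iota$, $\Lambda=\log|\Phi^\star|$ and $\eta$ as in \eqref{eq:eta}. Against any adaptive opponent, with probability at least $1-\delta$,
\[
\max_{K'\le K}\Reg_{\Phi^\star}(K')\le\cO\Big(\sqrt{H^2K\log|\Phi^\star|}+\sqrt{H^3S^2AK\iota^2}\Big).
\]
\end{theorem}
The proof is in Appendix~\ref{app:ad-up}.

\subsection{Statistical hardness from adaptivity}

\begin{theorem}\label{thm:ad-low}
Assume \eqref{eq:size}. For every $K$ and every algorithm, there are a Markov game of the given size and an adaptive opponent such that
\[
\E[\Reg_{\PM}(K)]\ge\Omega\Big(\min\Big\{HK,\sqrt{H^3S^2AK}\Big\}\Big).
\]
With $A$ replaced by $|\cA_{\max}|$, the bound holds for an adaptive opponent who plays only deterministic Markov policies.
\end{theorem}

The opponent divides time into $\Theta(S)$ stages and begins the episodes of each stage at a different state. In each stage it picks a target row and a test vector correlated with that row's perturbation. It subtracts the part of the perturbation that the data have already exposed, so the test vector is uniformly distributed given the past, whichever row is the target. The learner must then solve a new bandit problem with $\Theta(SAH)$ arms in every stage, although the transitions never change. A single Markov policy can store all the targets. The proof is in Appendix~\ref{app:ad-low}.

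Taking $\delta=1/K$ in the upper bounds, and using the flat variant against oblivious opponents when $S\le H$, gives the rates in Table~\ref{tab}.

\begin{corollary}
Under \eqref{eq:size}, the minimax expected regret against Markov baselines is
\[
\tilde\Theta\big(\min\{HK,\sqrt{H^3SA\min\{S,H\}K}\}\big)\quad\text{and}\quad\tilde\Theta\big(\min\{HK,\sqrt{H^3S^2AK}\}\big)
\]
for oblivious and adaptive opponents, respectively.
\end{corollary}

\section{Conclusion}

We have determined the minimax regret against Markov baselines in the revealed-policy setting, up to logarithmic factors and under the size condition \eqref{eq:size}. The bound of \cite{LWJ} improves by $\sqrt{\max\{S,H\}}$ for oblivious opponents and by $\sqrt H$ for adaptive ones, and neither factor can be increased. For very large baseline classes a gap remains. We do not know whether the term $\sqrt{H^3K\log|\Phi^\star|}$ in Theorem~\ref{thm:obl-up} can be reduced to $\sqrt{H^2K\log|\Phi^\star|}$ without worsening the dependence on $S$.

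\appendix

\section{Proofs for Section \ref{sec:obl}}

We generate transitions from \emph{tapes}. Each row $x$ has an independent infinite sequence of i.i.d.\ draws from $\P_x$, and the $i$th visit to $x$ reads the $i$th entry. This leaves the law of the interaction unchanged. It also defines $\widehat\P_{x,\ell}$ for batches that are never completed.

\subsection{A regret bound shared by both algorithms}

For $g:\cS\to[1,8]$, define the deviation in excess of a variance allowance,
\[
D_{x,\ell}(g)=n_\ell\Big(\big|(\widehat\P_{x,\ell}-\P_x)g\big|-\tfrac1{16}\Var_x(g)\Big)_+ .
\]

\begin{lemma}[Concentration]\label{lem:conc}
For any row, any level and any fixed family $\mathcal F$ of at most $N$ functions $\cS\to[1,8]$,
\[
\E\exp\Big(\tfrac1{16}\max_{g\in\mathcal F}D_{x,\ell}(g)\Big)\le3N.
\]
\end{lemma}
\begin{proof}
Let $s'\sim\P_x$. Since $|g(s')-\P_xg|\le7$ and $e^t\le1+t+t^2$ for $|t|\le1$, we have $\E\exp(\pm(g(s')-\P_xg)/16)\le\exp(\Var_x(g)/256)$. By independence within the batch, for either sign,
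\[
\E\exp\Big(\tfrac{n_\ell}{16}\big(\pm(\widehat\P_{x,\ell}-\P_x)g-\tfrac1{16}\Var_x(g)\big)\Big)\le1 .
\]
The variable $\exp(D_{x,\ell}(g)/16)$ is at most $1$ plus the sum of these two exponentials. Summing over $g$ finishes the proof.
\end{proof}

Let $Y^{\mu,k}(\tau_h)$ be the expectation of $1+\eta R$ when the \emph{true} game is continued from $\tau_h$ under $\mu\times\nu^k$. Here $R$ includes the rewards already collected in $\tau_h$. This quantity is defined for every history and lies in $[1,2]$. For a row $x=(h,s,\a)$, put
\[
\zeta^\mu_{x,\ell}=\max_{k\le K,\ \tau_h:s_h=s}D_{x,\ell}\big(Y^{\mu,k}([\tau_h,\a,\cdot])^2\big),\qquad
\xi_{x,\ell}=\max_{k\le K,\ \tau_h:s_h=s}D_{x,\ell}\big(U^k([\tau_h,\a,\cdot])\big).
\]
For $\mu\in\Phi^\star$ and $K'\le K$, consider the conditions
\begin{align}
&\sum_{k\le K'}\up\E^k_\mu[\log u]\le\Lambda+\sum_{k\le K'}\log U^k(s_1),\tag{C1}\label{C1}\\
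&\zeta^\mu_{x,\ell}\le\beta\quad\text{for all }x,\ell,\tag{C2}\label{C2}\\
&\sum_{x,\ell}\xi_{x,\ell}\le\beta SAHL.\tag{C3}\label{C3}
\end{align}

\begin{lemma}[Optimism]\label{lem:opt}
If \eqref{C2} holds, then $\eta V^{\mu\times\nu^k}\le\up\E^k_\mu[\log u]+\eta^2H^2$ for every $k\le K$.
\end{lemma}
\begin{proof}
Let $F=(Y^{\mu,k})^2$ on histories that avoid $\top$, and let $F=5$ on those that end at $\top$. We show that $F$ is a submartingale under $\up\E^k_\mu$.

Fix $(\tau_h,\a)$, with row $x$ and level $\ell=\ell^k(x)$. Let $y=Y^{\mu,k}([\tau_h,\a,\cdot])$. Squaring is $4$-Lipschitz on $[1,2]$, so $\Var_x(y^2)\le16\Var_x(y)$. By \eqref{C2},
\[
n_\ell\widehat\P_{x,\ell}(y^2)\ge n_\ell\big(\P_x(y^2)-\Var_x(y)\big)-\beta=n_\ell(\P_xy)^2-\beta .
\]
Since $(\P_xy)^2\le4$, it follows that
\[
\up\P^k_xF([\tau_h,\a,\cdot])\ge\frac{n_\ell(\P_xy)^2+4\beta}{n_\ell+\beta}\ge(\P_xy)^2 .
\]
By Jensen's inequality, the average of the right side over $\a\sim\mu\times\nu^k$ is at least $F(\tau_h)$. This proves the submartingale property.

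Initially $F(s_1)\ge1+2\eta V^{\mu\times\nu^k}$. On a finished trajectory, $F\le1+2\log u+2\eta^2H^2$. At $\top$ this holds because $\log8>2$, and otherwise it follows from $t\le\log(1+t)+t^2/2$ with $t=\eta R$. Taking expectations proves the lemma.
\end{proof}

\begin{lemma}[Cost of optimism]\label{lem:cost}
For any adaptive opponent, there is an event of probability at least $1-\delta/3$ on which \eqref{C3} implies, for all $K'\le K$,
\[
\sum_{k\le K'}\log U^k(s_1)\le\eta\sum_{k\le K'}V^{\mu^k\times\nu^k}+\tfrac12K\eta^2H^2+257\beta SAHL .
\]
\end{lemma}
\begin{proof}
Fix $k$ and $(\tau_h,\a)$, with row $x$ and level $\ell=\ell^k(x)$. Let $g$ be the restriction of $U^k([\tau_h,\a,\cdot])$ to $\cS$, and let $Q=Q^k(\tau_h,\a)$. Then
\[
Q-\P_xg=\frac{n_\ell(\widehat\P_{x,\ell}-\P_x)g+\beta(8-\P_xg)}{n_\ell+\beta}\le\frac{\Var_x(g)}{16}+\frac{\xi_{x,\ell}+7\beta}{n_\ell+\beta}.
\]
We have $Q^2-\P_x(g^2)=(Q+\P_xg)(Q-\P_xg)-\Var_x(g)$ and $0\le Q+\P_xg\le16$. The variance therefore cancels:
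\begin{equation}\label{eq:Delta}
\Delta^k(\tau_h,\a):=\big(Q^2-\P_x(g^2)\big)_+\le\frac{16(\xi_{x,\ell}+7\beta)}{n_\ell+\beta}.
\end{equation}

Let $Z_k\in[0,64H]$ be the sum of $\Delta^k$ along the observed trajectory of episode $k$. Let $\E_k$ denote expectation given the earlier episodes and $\nu^k$. This information determines the functions $U^k$ and $\Delta^k$. Jensen's inequality gives $U^k(\tau_h)^2\le\E_{\a\sim\mu^k\times\nu^k}[Q^k(\tau_h,\a)^2]$, so iterating over $h$ yields
\[
U^k(s_1)^2\le\E_k[(1+\eta R)^2+Z_k].
\]
Using $\log t\le(t^2-1)/2$, we obtain
\begin{equation}\label{eq:logU}
\log U^k(s_1)\le\eta V^{\mu^k\times\nu^k}+\tfrac12\eta^2H^2+\tfrac12\E_kZ_k .
\end{equation}

Since $e^{-t}\le1-t/2$ on $[0,1]$, the exponential of $\sum_{k\le K}(\frac12\E_kZ_k-Z_k)/(64H)$ has mean at most one. Thus, with probability at least $1-\delta/3$,
\[
\tfrac12\sum_{k\le K}\E_kZ_k\le\sum_{k\le K}Z_k+64H\log(3/\delta).
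\]
The last term is at most $\beta SAHL$, because $\beta\ge200\iota$ in both algorithms. A row is visited at most $2^\ell\le2(n_\ell+\beta)$ times while at level $\ell$. Hence \eqref{eq:Delta} and \eqref{C3} give
\[
\sum_{k\le K}Z_k\le32\sum_{x,\ell}(\xi_{x,\ell}+7\beta)\le256\beta SAHL.
\]
Summing \eqref{eq:logU} over $k\le K'$ and using $Z_k\ge0$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:generic}
Choose $\eta$ by \eqref{eq:eta}. On the event of Lemma~\ref{lem:cost}, whenever \eqref{C1}--\eqref{C3} hold for $\mu$ and $K'$,
\[
\sum_{k\le K'}\big(V^{\mu\times\nu^k}-V^{\mu^k\times\nu^k}\big)\le259H\sqrt{K\Gamma}.
\]
\end{proposition}
\begin{proof}
If $\Gamma\ge K$, the trivial bound $HK$ suffices. Otherwise, chaining Lemma~\ref{lem:opt}, \eqref{C1} and Lemma~\ref{lem:cost} bounds the sum by $257\Gamma/\eta+\frac32K\eta H^2$, where $\eta=\sqrt{\Gamma/K}/H$.
\end{proof}

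\subsection{Proof of Theorem \ref{thm:obl-up}}\label{app:obl-up}

\begin{lemma}[Regret in the model]\label{lem:plan}
On every sample path, Algorithm~\ref{alg} satisfies \eqref{C1} with $\Lambda=H\log|\cE|$, for all $\mu\in\Phi^\star$ and $K'\le K$.
\end{lemma}
\begin{proof}
Fix $h$ and put $\phi^k(\tau_h,a)=W^k(\tau_h,a)/U^k(\tau_h)>0$. Since $\sum_{\tau_h,a}p^k_\alpha(\tau_h,a)\le1$, the multiplier in \eqref{eq:update} is a convex combination of values of $\phi^k$ and the number $1$. In particular, the weights stay positive.

By \eqref{eq:play}, the sum $\sum_\alpha w^k_h(\alpha)p^k_\alpha(\tau_h,a)$ equals $\mu^k_h(a\mid\tau_h)$ times a factor that does not depend on $a$. By \eqref{eq:eval}, $\sum_a\mu^k_h(a\mid\tau_h)(\phi^k(\tau_h,a)-1)=0$. The update therefore preserves the total weight, and $w^{K'+1}_h(\alpha)\le1$. Taking logarithms and applying Jensen's inequality to each multiplier gives, for every $\alpha$,
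\begin{equation}\label{eq:layer}
\sum_{k\le K'}\sum_{\tau_h,a}p^k_\alpha(\tau_h,a)\log\phi^k(\tau_h,a)\le\log|\cE| .
\end{equation}

Keep the sample path and $\mu$ fixed. Average \eqref{eq:layer} over $\alpha=(\mu,f)$, with the values $f(x,\ell)$ drawn independently from $\up\P_{x,\ell}$. The rows of a history are distinct, since they belong to different steps. Hence, for every $k$,
\[
\E_f\prod_{i<h}\mathbf 1\{f(x_i,\ell^k(x_i))=s_{i+1}\}=\prod_{i<h}\up\P^k_{x_i}(s_{i+1}).
\]
So $\E_f\,p^k_\alpha(\tau_h,a)$ is the probability of $(\tau_h,a)$ under $\up\E^k_\mu$. Let $\chi_h$ indicate that the trajectory reaches step $h$ without meeting $\top$. We have shown that
\[
\sum_{k\le K'}\up\E^k_\mu\big[\chi_h\log\phi^k(\tau_h,a_h)\big]\le\log|\cE| .
\]

Under $\up\E^k_\mu$, the conditional mean of $U^k(\tau_{h+1})$ given $(\tau_h,a_h)$ is $W^k(\tau_h,a_h)$, where $\tau_{h+1}$ may end at $\top$. Telescoping and using Jensen's inequality once more,
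\[
\up\E^k_\mu[\log u]-\log U^k(s_1)=\sum_{h=1}^H\up\E^k_\mu\Big[\chi_h\log\frac{U^k(\tau_{h+1})}{U^k(\tau_h)}\Big]\le\sum_{h=1}^H\up\E^k_\mu\big[\chi_h\log\phi^k(\tau_h,a_h)\big].
\]
Summing over $k\le K'$ proves the lemma.
\end{proof}

The opponent is oblivious, so we may treat $\nu^1,\dots,\nu^K$ as fixed. Let $N=K^2(SA)^H\le e^{2H\iota}$. Since $9\le e^{4\iota}$ and $\beta/16\ge12H\iota$,
\begin{equation}\label{eq:small}
3Ne^{-\beta/16}\le\frac{e^{-\iota}}3=\frac{\delta}{6SAHK}.
\end{equation}

\begin{lemma}[Decoupling]\label{lem:dec}
Against an oblivious opponent, Algorithm~\ref{alg} satisfies \eqref{C3} with probability at least $1-\delta/3$.
\end{lemma}
\begin{proof}
A \emph{schedule} is an array $(\ell^k(x))_{k\le K,\,x}$ with entries in $\{0,\dots,L-1\}$ that is nondecreasing in $k$. It is determined by the number of episodes each row spends at each level, so there are at most $(K+1)^{SAHL}$ schedules.

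For a fixed schedule, define a \emph{virtual run} by executing \eqref{eq:eval}--\eqref{eq:update} with these levels and with kernels computed from the tapes. The algorithm uses observed trajectories only through its levels and kernels. Its actual run therefore coincides with the virtual run of the realized schedule.

Fix a schedule. We claim that, in its virtual run, $w^k_h$, $\mu^k_h$ and the step-$h$ values of $Q^k,W^k,U^k$ depend only on the tapes of steps $h,\dots,H$. The initial weights are constant. Suppose the claim holds for the weights of episode $k$ at all steps. The functions $\rho^k_\alpha$ and $p^k_\alpha$ are deterministic, since the schedule and $\nu^k$ are fixed. Hence \eqref{eq:play} gives the claim for $\mu^k_h$. The backward recursion \eqref{eq:eval} then gives it for the values, and \eqref{eq:update} gives it for $w^{k+1}_h$. This completes the induction.

Now condition on the tapes of steps after $h$. This fixes every $\xi_{x,\ell}$ of the virtual run with $x$ at a later step. For $x$ at step $h$, it fixes the at most $N$ functions $U^k([\tau_h,\a,\cdot])$ that define $\xi_{x,\ell}$. The variables $\xi_{x,\ell}$ of step $h$ then depend on disjoint batches, so they are conditionally independent, and Lemma~\ref{lem:conc} applies to each. Integrating out steps $1,2,\dots,H$ in this order gives
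\[
\E\exp\Big(\tfrac1{16}\sum_{x,\ell}\xi_{x,\ell}\Big)\le(3N)^{SAHL}.
\]
By Markov's inequality and \eqref{eq:small}, the probability that \eqref{C3} fails in some virtual run is at most
\[
\big((K+1)\,3Ne^{-\beta/16}\big)^{SAHL}\le\delta/3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obl-up}]
For each $K'\le K$, choose a policy $\mu^\star_{K'}\in\Phi^\star$ that is best over the first $K'$ episodes. These policies depend only on the game and the opponent's fixed sequence. For each $(x,\ell)$, condition \eqref{C2} for all of them involves at most $N$ deterministic functions. By Lemma~\ref{lem:conc}, \eqref{eq:small} and $L\le K$, it holds for all of them with probability at least $1-\delta/3$.

Lemmas~\ref{lem:plan} and~\ref{lem:dec} supply \eqref{C1} and \eqref{C3}. Proposition~\ref{prop:generic} therefore applies with probability at least $1-\delta$, with
\[
\Gamma=H\log|\Phi^\star|+SAH^2L\big(\log(S+1)+200\iota\big)=\cO\big(H\log|\Phi^\star|+SAH^2\iota^2\big).\qedhere
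\]
\end{proof}

\subsection{A family of hard games}\label{app:game}

Both lower bounds use the following games. Let $m=2^d$ satisfy $S/8<m\le S/4$, and set
\[
G=\lfloor H/5\rfloor,\qquad X=(G-1)mA,\qquad q=\lfloor\min\{G,m\}/256\rfloor .
\]
If $c_0$ is large enough, \eqref{eq:size} implies $q\ge8$ and $2048\le m\le X\le2^q$. In particular $d\le G$. Also $X=\Theta(SAH)$ and $q=\Theta(\min\{S,H\})$.

Identify $[m]$ with $\{0,1\}^d$. A state is a pair consisting of a \emph{label} in $[m]$ and a \emph{mode} in $\{\mathsf{wait},\mathsf{armed},+1,-1\}$. Any further states are unreachable. The initial mode is $\mathsf{wait}$. Fix a map from each player's action set onto $\{0,1\}$, and call its value the \emph{bit} of an action.

An \emph{arm} is a triple $x=(h,z,\a)$ with $3G+2\le h\le4G$, $z\in[m]$ and $\a\in\cA$. There are $X$ arms. The game is specified by $\epsilon\in(0,1/2]$ and a vector $\theta_x\in\{\pm1\}^m$ for each arm. Its first $5G$ steps form five phases of $G$ steps each. Unless stated otherwise, the state stays unchanged and the reward is zero.
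\begin{enumerate}
\item At each step, the first bit of the label is dropped and the opponent's bit is appended. The opponent can thus write any label.
\item The state does not change. The learner's $G$ bits in this phase are its \emph{message}.
\item The opponent writes a label, as in phase 1.
\item In mode $\mathsf{wait}$, the opponent's bit $1$ changes the mode to $\mathsf{armed}$. If $x=(h,z,\a)$ is an arm, then playing $\a$ in $(z,\mathsf{armed})$ at step $h$ leads to $(I,\sigma)\in[m]\times\{\pm1\}$ with probability $(1+\epsilon\sigma\theta_x(I))/(2m)$. We call this a \emph{probe} of $x$.
\item The reward at each step is the opponent's bit.
\end{enumerate}

Given $j\in[m]$ and a list $v_1,\dots,v_M\in\{\pm1\}^m$ with $M\le2^q$, define the opponent policy $\nu[j;v_1,\dots,v_M]$ as follows. It writes $j$ in phase 1. It decodes the message, by a fixed surjection, into a tuple $(h,z,b,i)$ consisting of an arm step, a label, an opponent action and an index in $[M]$. Such a surjection exists because $XM\le2^{2q}\le2^G$. It then writes $z$ in phase 3, arms the state at step $h-1$, and plays $b$ at step $h$. Throughout phase 5 it plays bit $1$ if $\sigma=v_i(I)$ and bit $0$ otherwise.

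Against this policy, an episode amounts to choosing an arm $x$ and an index $i$, and then observing one probe of $x$. With $\ip\theta v=\frac1m\sum_I\theta(I)v(I)$, the expected return is
\begin{equation}\label{eq:return}
\tfrac G2\big(1+\epsilon\ip{\theta_x}{v_i}\big).
\end{equation}
Every fixed choice of $(x,i)$ is implemented by a deterministic Markov policy. We use two elementary facts.
\begin{itemize}
\item[(F1)] Consider two laws of $(I,\sigma)$ under which $I$ is uniform and $|\E[\sigma\mid I]|\le\epsilon$. Their $\chi^2$ divergence, and hence their KL divergence, is at most $4\epsilon^2/(1-\epsilon^2)\le6\epsilon^2$.
\item[(F2)] If $v$ is uniform and independent of $\theta$, then $\ip\theta v$ is centered and sub-Gaussian with variance proxy $1/m$. The largest positive part among fewer than $2^{2q}$ such variables has expectation at most $\sqrt{4q/m}\le1/8$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:obl-low}}\label{app:obl-low}

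\begin{proof}
Let $M=2^q$, $n=\lfloor8K/X\rfloor$ and $\epsilon^2=\min\{1/4,\,qX/(200K)\}$. Draw an arm $x^\star$, an index $i^\star$, the list $v_1,\dots,v_M$ and the vectors $\theta_x$ for $x\ne x^\star$ uniformly and independently. In the \emph{planted} model, set $\theta_{x^\star}=v_{i^\star}$. In the \emph{null} model, draw $\theta_{x^\star}$ uniformly and independently as well. The opponent always plays $\nu[1;v_1,\dots,v_M]$, and the learner is given the list in advance. Let $N^\star$ be the number of probes of $x^\star$.

In the null model $x^\star$ is independent of the interaction, so
\[
\Pr(N^\star>n)\le\frac K{X(n+1)}\le\frac18.
\]
Let $O$ denote the first $n$ entries of the tape of $x^\star$. The event $\{N^\star>n\}$ is determined by $x^\star$, the list, $O$, the other tapes and the learner's randomness. Given $x^\star$, the last two are independent of the list and $O$, and have the same law in both models. It therefore suffices to compare the two laws of $(v_1,\dots,v_M,O)$.

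Let $p_v$ be the law of $n$ probes of an arm with vector $v$, and let $\bar p=\E_vp_v$ for uniform $v$. The likelihood ratio of the planted law to the null law is $\frac1M\sum_ip_{v_i}(O)/\bar p(O)$. Under the null law and given $O$, its $M$ terms are i.i.d.\ with mean one. By convexity of $t\mapsto1/t$ and (F1),
\[
\chi^2\le\frac1M\E_v\sum_o\frac{p_v(o)^2}{\bar p(o)}\le\frac1M\E_{v,v'}\sum_o\frac{p_v(o)^2}{p_{v'}(o)}\le\frac{(1+6\epsilon^2)^n}M\le\frac{e^{q/4}}{2^q}\le\frac1{16}.
\]
The total variation distance is thus at most $1/8$. In the planted model, it follows that $\Pr(N^\star>n)\le1/4$ and $\E N^\star\le K/4+n\le K/2$.

Let $(x^k,i^k)$ be the learner's choice in episode $k$. Then
\[
\ip{\theta_{x^k}}{v_{i^k}}\le\mathbf 1\{x^k=x^\star\}+\max_{x\ne x^\star,\,i}\ip{\theta_x}{v_i}_+ .
\]
By (F2), the expected sum over $k$ is at most $5K/8$ in the planted model. The Markov policy that chooses $(x^\star,i^\star)$ has inner product $1$ in every episode. By \eqref{eq:return}, the expected regret is at least $3G\epsilon K/16$, which has the claimed order. Some realization of the game and the list attains at least this average.
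\end{proof}

\section{Proofs for Section \ref{sec:ad}}

\subsection{Proof of Theorem \ref{thm:ad-up}}\label{app:ad-up}

\begin{proof}
Multiplying the action probabilities in \eqref{eq:flat} along a history gives
\[
\prod_{i<h}\mu^k_i(a_i\mid\tau_i)=\sum_\mu w^k(\mu)\rho_\mu(\tau_h)
\]
whenever $w^k$ sums to one. Hence $U^k(s_1)=\sum_\mu w^k(\mu)\up\E^k_\mu[u]$, and $w^{k+1}$ also sums to one. Now $w^{K'+1}(\mu)\le1$ and $\up\E^k_\mu[\log u]\le\log\up\E^k_\mu[u]$ give \eqref{C1} with $\Lambda=\log|\Phi^\star|$.

The grid of mesh $1/K$ in $[1,8]^\cS$ has at most $N'=(8K)^S\le e^{3S\iota}$ points. Rounding $g$ to this grid changes $(\widehat\P_{x,\ell}-\P_x)g$ by at most $2/K$ and $\Var_x(g)$ by at most $7/K$. Since $n_\ell\le K$, it changes $D_{x,\ell}(g)$ by at most $3$. Moreover $(\beta-3)/16\ge12S\iota$, so
\[
3N'e^{-(\beta-3)/16}\le\frac{\delta}{6SAHK}.
\]
By Lemma~\ref{lem:conc} and a union bound, with probability at least $1-\delta/3$ we have $D_{x,\ell}(g)\le\beta$ for all $x$, all $\ell$ and all $g:\cS\to[1,8]$. On this event, \eqref{C2} holds for every $\mu$ and \eqref{C3} holds, however the opponent's policies were chosen. Proposition~\ref{prop:generic} applies with $\Gamma=\cO(\log|\Phi^\star|+S^2AH\iota^2)$.
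\end{proof}

\subsection{Proof of Theorem \ref{thm:ad-low}}\label{app:ad-low}

\begin{proof}
Use the games of Appendix~\ref{app:game} with independent uniform vectors $\theta_x$, and let
\[
\kappa=\frac K{Xm},\qquad\epsilon=\frac1{100}\min\{1,\kappa^{-1/2}\},\qquad T=\lceil2K/m\rceil .
\]
Split the episodes into at most $m/2$ consecutive stages, where stage $j$ has length $T_j\le T$.

\medskip\noindent\textbf{The opponent.} At the start of stage $j$, the opponent draws a target $x^\star_j$ uniformly from the set $\cX_j$ of arms whose label differs from the labels of all earlier targets. Note that $|\cX_j|\ge X/2$.

Let $B_{x,I}$ be the sum of the signs $\sigma$ seen before stage $j$ in probes of $x$ that returned coordinate $I$. Put $\bar\theta_x(I)=\tanh(\lambda B_{x,I})$, where $\lambda=\operatorname{artanh}\epsilon\le2\epsilon$. The opponent draws the coordinates of $v^j\in\{\pm1\}^m$ independently, with means
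\begin{equation}\label{eq:fresh}
\tfrac12\big(\theta_{x^\star_j}(I)-\bar\theta_{x^\star_j}(I)\big).
\end{equation}
It plays $\nu[j;v^j]$ throughout the stage.

Let $\cG_j$ consist of the learner's random seed, the interaction before stage $j$, and the earlier targets together with their vectors $\theta$. Each earlier test vector was drawn from a distribution determined by $\cG_j$. As a function of the remaining vectors $\theta_x$, the likelihood of $\cG_j$ is therefore proportional to the product of $1+\epsilon\sigma\theta_x(I)$ over their probes. Consequently all coordinates $\theta_x(I)$ are independent given $\cG_j$, and for $x\in\cX_j$ their means are $\bar\theta_x(I)$. By \eqref{eq:fresh},
\begin{equation}\label{eq:key}
\text{given }(\cG_j,x^\star_j),\text{ the vector }v^j\text{ is uniform and independent of }(\theta_x)_{x\ne x^\star_j}.
\end{equation}

\medskip\noindent\textbf{The target has a large payoff.} Let $N_{x,I}$ be the number of terms in $B_{x,I}$. Given $\theta$, the difference $B_{x,I}-\epsilon\theta_x(I)N_{x,I}$ is a sum of martingale differences, and its second moment is at most the mean of $N_{x,I}$. Since $\sum_{x,I}N_{x,I}\le K$, Jensen's inequality gives
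\[
\frac1{Xm}\sum_{x,I}\E|B_{x,I}|\le\epsilon\kappa+\sqrt\kappa.
\]
Also $\bar\theta_x(I)^2\le2\epsilon|B_{x,I}|$, and each arm is the target with probability at most $2/X$ given $\cG_j$. Using \eqref{eq:fresh} and $\epsilon\sqrt\kappa\le1/100$,
\begin{equation}\label{eq:target}
\E\ip{\theta_{x^\star_j}}{v^j}=\frac12\Big(1-\frac1m\sum_I\E\big[\bar\theta_{x^\star_j}(I)^2\big]\Big)\ge\frac12\big(1-4\epsilon(\epsilon\kappa+\sqrt\kappa)\big)\ge0.475 .
\end{equation}

\medskip\noindent\textbf{The learner rarely finds the target.} Condition on $\cG_j$. For $x\in\cX_j$, let $\mathbb Q_x$ be the joint law of $v^j$ and the interaction in stage $j$, given $x^\star_j=x$. Let $\mathbb Q_0$ be the corresponding law when $v^j$ is instead drawn uniformly and independently of $\theta$.

By \eqref{eq:key}, $v^j$ has the same marginal under $\mathbb Q_0$ and $\mathbb Q_x$. Given $v^j$, the vectors of the different arms are independent in both models, and only the law of $\theta_x$ differs. Conditioning on further probes preserves this property. Given the interaction so far, the next probe thus has the same law in both models unless it is a probe of $x$, in which case (F1) applies.

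Let $N_x$ count the probes of $x$ in stage $j$. The chain rule gives $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_x)\le6\epsilon^2\E_{\mathbb Q_0}N_x$. By Pinsker's inequality,
\[
\E_{\mathbb Q_x}N_x\le\E_{\mathbb Q_0}N_x+T_j\sqrt{3\epsilon^2\,\E_{\mathbb Q_0}N_x}.
\]
Average over $x\in\cX_j$, using $\sum_xN_x\le T_j$ and $\epsilon^2T/X\le2\epsilon^2\kappa+\epsilon^2\le3\cdot10^{-4}$. This yields
\[
\E N_{x^\star_j}\le T_j\Big(\frac2X+\sqrt{6\epsilon^2T/X}\Big)\le0.05\,T_j .
\]
By \eqref{eq:key} and (F2), $\E\max_{x\ne x^\star_j}\ip{\theta_x}{v^j}_+\le1/8$. The arms $x^k$ chosen by the learner therefore satisfy
\begin{equation}\label{eq:learner}
\E\sum_{k\text{ in stage }j}\ip{\theta_{x^k}}{v^j}\le0.175\,T_j .
\end{equation}

\medskip\noindent\textbf{One Markov policy reaches every target.} Write $x^\star_j=(h_j,z_j,(a_j,b_j))$. Consider the policy that sends a message for $(h_j,z_j,b_j,1)$ when the state in phase 2 is $(j,\mathsf{wait})$, and that plays $a_j$ in $(z_j,\mathsf{armed})$. The labels $z_j$ are distinct, so these rules define a deterministic Markov policy. Against $\nu[j;v^j]$ it probes $x^\star_j$.

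By \eqref{eq:return}, \eqref{eq:target} and \eqref{eq:learner}, the expected regret is at least
\[
0.15\,G\epsilon K=\Omega\big(H\min\{K,\sqrt{XmK}\}\big).
\]
Some fixed $\theta$ attains at least this average. Since $Xm=\Theta(S^2AH)$, this proves the first claim.

\medskip\noindent\textbf{Markov opponents.} We modify the game so that the learner does the routing. In the first $2d$ steps of phases 2 and 3 combined, the learner's bit overwrites coordinates $1,\dots,d,d,\dots,1$ of the label, in this order. The other steps of these phases leave the state unchanged. In phase 4 it is the learner's bit that arms the state, and a state still waiting at step $4G-1$ is armed automatically. A probe ignores the opponent's action. Thus arms are triples $(h,z,a)$ and $X=(G-1)m|\cA_{\max}|$, which still satisfies $m\le X\le2^q$.

In stage $j$ the opponent only has to write $j$ in phase 1 and, in phase 5, play bit $\mathbf 1\{\sigma=v^j(I)\}$ in state $(I,\sigma)$. This is a deterministic Markov policy. Each episode still contains exactly one probe, so \eqref{eq:return}, \eqref{eq:target} and \eqref{eq:learner} hold as before.

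It remains to construct the baseline policy. We use the rearrangeability of the Bene\v{s} network \cite{Benes}: every permutation of $\{0,1\}^d$ can be realized by paths that overwrite coordinates in the above order and never occupy the same label at the same time. To recall the proof, match two paths if their starting labels differ only in coordinate 1, and do the same for their final labels. The union of these two matchings is bipartite. Use a proper two-coloring to choose the first bit written, and apply induction to each color.

Extend $j\mapsto z_j$ to a permutation. Since the paths never meet, one Markov policy follows all of them. It then arms label $z_j$ at step $h_j-1$ and plays $a_j$ there. This policy probes $x^\star_j$ throughout stage $j$, and the second claim follows.
\end{proof}

\end{document}
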